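\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Open problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\B}{\mathsf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
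\newcommand{\ent}{\mathrm{ent}}

\title{Stable algorithms only find solutions of positive local entropy\\ in the asymmetric binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost all solutions of the binary perceptron are isolated, yet efficient algorithms find solutions at small constraint density. Statistical physics explains this by predicting that algorithms end in rare regions of positive \emph{local entropy}, which surround solutions of larger margin.

We prove this prediction for stable algorithms in the asymmetric binary perceptron with Gaussian disorder, at every density $\alpha$ and every margin $\kappa$. For each $\iota\in(0,1)$ there is $c>0$ such that, with probability $1-o_N(1)$, any solution within Euclidean distance $o(\sqrt N)$ of the output of a stable algorithm has at least $e^{cN}$ solutions of margin $\kappa+c$ within Hamming distance $\iota N$. The constant does not depend on the algorithm, and nothing is assumed about the success probability. The result covers polynomials of degree $o(N)$ with second moment $O(N)$. For stable algorithms, earlier work of Gong, Huang, Li and Sellke concerned the existence of one further solution in such a ball.

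The proof shows that solutions found by stable algorithms have very few nearly tight constraints, whereas Gibbs measures have many. This mismatch produces exponentially many approximate solutions near the output. A large deviation form of the isolation lemma then yields exact ones.
\end{abstract}

\section{Introduction}

The binary perceptron asks for a vertex of the cube $\Sigma_N=\{-1,+1\}^N$ lying in $M$ random half-spaces. It is the simplest model of a neural network with discrete weights. It is also a standard example in which typical solutions and algorithmically found solutions look different. This paper describes the neighborhood of the latter.

\subsection{The perceptron model}

Let $G\in\R^{M\times N}$ have i.i.d.\ standard Gaussian entries and rows $g^1,\dots,g^M$, with $M/N\to\alpha\in(0,\infty)$. The solutions of the \emph{asymmetric binary perceptron} with margin $\kappa\in\R$ form the set
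\[
\cS(G,\kappa)=\big\{\sigma\in\Sigma_N:\ \la g^a,\sigma\ra\ge\kappa\sqrt N\text{ for all }a\le M\big\}.
\]

\paragraph{Satisfiability and algorithms.}
Krauth and M\'ezard \cite{KM} predicted that for $\kappa=0$ solutions exist up to density about $0.833$; see \cite{DS,Hua} for the rigorous theory. Kim and Roche \cite{KR} gave an efficient algorithm at small density. Huang, Sellke and Sun \cite{HSS} characterized the performance of Lipschitz algorithms, and Zhang and Sun \cite{ZS} place the corresponding threshold at $\kappa=0$ near $0.7624$.

\paragraph{Strong freezing.}
A typical solution is at linear Hamming distance from all others. This was predicted in \cite{HK}, proved for the symmetric perceptron in \cite{PX,ALS1}, and proved for the present model by Gong and Li \cite{GL}.

\paragraph{Why algorithms may still succeed.}
Baldassi, Ingrosso, Lucibello, Saglietti and Zecchina \cite{BIL} proposed that algorithms find atypical solutions of positive local entropy. These are solutions with exponentially many others in every ball of linear radius around them. Later work \cite{BLM} predicted that such regions are organized around solutions of larger margin. Abbe, Li and Sly \cite{ALS2} proved that, at small density, a particular algorithm reaches a connected cluster of linear diameter.

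Much less is known about whether algorithms \emph{must} end in dense regions. Gong, Huang, Li and Sellke \cite{GHLS} proved that a stable algorithm locates a linearly isolated solution with probability at most $0.84233+o_N(1)$. They improved the bound to $o_N(1)$ for algorithms that succeed with probability $1-o_N(1)$. Li and Schoenbach \cite{LS} proved that online algorithms find isolated solutions with probability $o_N(1)$. These theorems give a second solution near the output. The prediction asks for $e^{\Omega(N)}$ of them.

\subsection{Main results: the neighborhood of an algorithmic solution}

Let $(G_\theta)_{\theta\ge0}$ be the stationary Ornstein--Uhlenbeck process on $\R^{M\times N}$. Thus $G_\theta=e^{-\theta}G_0+\sqrt{1-e^{-2\theta}}\,G'$, where $G'$ is an independent copy of $G_0$. An \emph{algorithm} is a square-integrable map $\cA_N(G,\omega)\in\R^N$, where the seed $\omega$ is independent of $G$.

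\begin{definition}[Stability]\label{def:stable}
Let $d_N(\theta)=N^{-1}\E\|\cA_N(G_0,\omega)-\cA_N(G_\theta,\omega)\|_2^2$. The algorithm is \emph{stable} if $d_N(1/N)\to0$.
\end{definition}

We write $\B_{k,\mathrm H}(\sigma)$ for the Hamming ball of radius $k$ around $\sigma\in\Sigma_N$.

\subsubsection{Stable algorithms only find dense regions}

\begin{theorem}\label{thm:main}
Fix $\alpha>0$, $\kappa\in\R$ and $\iota\in(0,1)$. There is $c=c(\alpha,\kappa,\iota)>0$ with the following property. Let $\cA_N$ be stable and let $\delta_N\to0$. With probability $1-o_N(1)$, every $\sigma\in\cS(G,\kappa)$ with $\|\sigma-\cA_N(G,\omega)\|_2\le\delta_N\sqrt N$ satisfies
\begin{equation}\label{eq:main}
\big|\cS(G,\kappa+c)\cap\B_{\iota N,\mathrm H}(\sigma)\big|\ \ge\ e^{cN}.
\end{equation}
\end{theorem}

The points counted in \eqref{eq:main} satisfy every constraint of the same instance, with a strictly larger margin. Some hypothesis on the algorithm is necessary, since \eqref{eq:main} fails for typical solutions.

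\begin{remark}[Scope]
Theorem~\ref{thm:main} implies that a stable algorithm comes within $o(\sqrt N)$ of a linearly isolated solution with probability $o_N(1)$. The notion of locating a solution in \cite{GHLS} allows the larger error $\sqrt{\iota N}/3$, which we do not treat. Our constant $c$ is extremely small. We do not claim that the solutions in \eqref{eq:main} are connected to $\sigma$ by single flips.
\end{remark}

\subsubsection{Approximate solutions yield exact solutions}

The second theorem does not involve algorithms. Define the set of \emph{approximate solutions}
\[
\cQ_\eps(G)=\Big\{\tau\in\Sigma_N:\ \sum_{a\le M}\big(\kappa-\la g^a,\tau\ra/\sqrt N\big)_+^2\le\eps N\Big\}\ \supseteq\ \cS(G,\kappa).
\]

\begin{theorem}\label{thm:exact}
Fix $\alpha>0$, $\kappa\in\R$ and $s\in(0,1)$. There is $\eps>0$ such that, with probability $1-o_N(1)$, every Hamming ball $B$ satisfies
\[
|\cS(G,\kappa+\eps)\cap B|\ \ge\ \big\lfloor e^{-sN}\,|\cQ_\eps(G)\cap B|\big\rfloor .
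\]
\end{theorem}

In particular, every Hamming ball with exponentially many solutions contains solutions of larger margin, however its center was chosen.

\subsubsection{Low-degree consequence}

\begin{corollary}\label{cor:classes}
Theorem~\ref{thm:main} applies to each of the following classes.
\begin{enumerate}[label=(\roman*),nosep]
\item Polynomials in $G$ of degree $D_N=o(N)$ with $\E\|\cA_N\|_2^2=O(N)$.
\item Algorithms that, for each seed, are $\Lambda_N$-Lipschitz in the Frobenius norm, where $\Lambda_N=o(\sqrt N)$.
\item The stable algorithms of \cite{GHLS}. These take values in $[-1,1]^N$ and move by $o(\sqrt N)$, with probability $1-o_N(1)$, when $G$ is replaced by $\sqrt{1-\eta_N}\,G+\sqrt{\eta_N}\,G'$. Any $\eta_N\ge2/N$ is allowed.
\end{enumerate}
\end{corollary}

As noted in \cite{GHLS}, the Kim--Roche algorithm belongs to class (iii) by a result of \cite{GKPX}.

\subsection{Related work}

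\subsubsection{Overlap gaps and low-degree polynomials}
Stable algorithms and low-degree polynomials are usually studied through the overlap gap property \cite{GS,GJW}. One step of our proof, Proposition~\ref{prop:thin}, uses a ladder argument in the style of \cite{Wei,BH}. It also uses the positive correlation argument of Huang and Sellke \cite{HS}, restated here as Lemma~\ref{lem:path}. The branching overlap gap property links Lipschitz algorithms to ultrametric trees of solutions of correlated instances \cite{HSS}. In contrast, Theorem~\ref{thm:main} counts exact solutions of one instance, at exponential scale, around the actual output.

\subsubsection{Local entropy and margins}
The local entropy around typical solutions of larger margin is studied in \cite{BLM,BEKZ}. Our results go in the opposite direction, from algorithmic solutions and dense regions to larger margin. Zhang and Sun \cite{ZS} also convert approximate solutions into solutions of positive margin. They gain slack by lowering the density, and then use linear programming and rounding. Theorem~\ref{thm:exact} keeps the instance fixed and uses entropy in place of slack.

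\subsubsection{Sources of the other tools}
Adding one constraint at a time is the standard cavity method for perceptrons \cite{Tal11,NS}. Revealing a random subset of rows and applying the chain rule is the idea behind the pinning lemma \cite{Mon}. The use of many nearly orthogonal replicas to beat a union bound over centers is due to Subag \cite{Sub}. Lemma~\ref{lem:isolation} is modeled on the isolation lemma of \cite{MVV}, with random thinning as in \cite{VV}.

\subsection{Technical overview}

\paragraph{Algorithmic solutions are thin.}
For small $t$, a solution found by a stable algorithm has at most $t^{7/4}N$ constraints within $t$ of being tight. We call such solutions \emph{thin}. Without thinness, the output could not move continuously while the disorder is resampled.

\paragraph{Gibbs measures are not thin.}
Fix a set of configurations, and add a unit penalty for each nearly tight constraint. A cavity argument shows that the penalty costs $\Omega(tN)$ in free energy. A thin solution pays only $t^{7/4}N$. So if the set contains a thin solution, its unpenalized free energy is $\Omega(tN)$.

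\paragraph{The ball depends on the disorder.}
The main difficulty is that the ball around the output is not a fixed set. A polynomial of growing degree may leave it under any fixed amount of noise. We therefore resample a small part of the disorder and consider all outputs that can result. There are two cases.

In the first case, these outputs have bounded local packing numbers. A coloring argument then keeps the algorithm in one fixed ball with probability $e^{-o(N)}$, which is enough for the cavity argument.

In the second case, many separated and nearly thin points lie close to the output. We then perturb the Gibbs measure by a random external field. The field spreads the measure over many directions, yet reveals almost nothing about a typical row. The choice of the ball carries only $O(1)$ bits per row, so it cannot bias a row in most of these directions. The cavity argument applies again.

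\paragraph{Exact solutions.}
Both cases give approximate solutions. After an orthogonal transformation of the rows, all their violations can be repaired by slightly increasing a single Gaussian linear form. By the Sauer--Shelah lemma, it is extremely unlikely that exponentially many points of a fixed set nearly maximize that form. So the increase is available.

\subsection{Organization}
Section~\ref{sec:thin} proves the two facts about thinness. Section~\ref{sec:entropy} derives the lower bounds on the number of approximate solutions. Section~\ref{sec:main} proves the main theorems, and Section~\ref{sec:discussion} lists open problems.

\subsection{Notations}
Constants may depend on $\alpha$ and $\kappa$. We take $N$ large after all constants are fixed, and ``with high probability'' means with probability $1-o_N(1)$. We write $\Phi$ for the Gaussian distribution function and $\ent$ for the binary entropy in nats. Inequalities between vectors are coordinatewise. With $C_0=2+\sqrt\alpha$, we have $\E\|G\|_\op^2\le C_0^2N$, and $\|G\|_\op\le C_0\sqrt N$ with high probability.

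\emph{From Section~\ref{sec:thin} on, we rescale the cube to $\Sigma=\{\pm N^{-1/2}\}^N$.} Configurations are then unit vectors, and $\tau$ is a solution when $G\tau\ge\kappa\one$. The entries of $G\tau$ are the \emph{fields} of $\tau$. For $x\in\R^N$, put $\B(x,r)=\{\tau\in\Sigma:\|\tau-x\|\le r\}$. The Hamming ball of radius $\iota N$ around $\sigma$ becomes $\B(\sigma,2\sqrt\iota)$. There are at most $(N+1)2^N$ Hamming balls.

\subsection{Preliminaries: Gaussian inequalities and stability}

Besides Gaussian concentration and Pinsker's inequality, we use the following classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:iso} (Bakry--Ledoux \cite{BL}.) Let $\mu$ be a probability measure with a log-concave density relative to the standard Gaussian measure. Then the $u$-neighborhood of any Borel set $E$ has $\mu$-measure at least $\Phi(\Phi^{-1}(\mu(E))+u)$.
\item\label{F:transport} (Talagrand \cite{Tal96}.) A standard Gaussian vector $X$ can be coupled with a vector $X'$ having the law of $X$ given $X\in E$, so that $\E\|X-X'\|^2\le2\log(1/\P(X\in E))$.
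\item\label{F:sauer} (Sauer--Shelah \cite{Sau,She}.) If a subset of the cube has more than $\sum_{i<d}\binom Ni$ points, then there are $d$ coordinates on which it takes all $2^d$ sign patterns.
\item\label{F:KL} For probability measures $P,Q$ and an event $E$, we have $Q(E)\log(1/P(E))\le\KL(Q\|P)+\log2$.
\end{enumerate}

Let $W_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $\cA_N$. Then
\begin{equation}\label{eq:hermite}
d_N(\theta)=\frac2N\sum_kW_k(1-e^{-k\theta}).
\end{equation}
So $d_N$ is nondecreasing and concave, and $d_N(0)=0$.

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
By \eqref{eq:hermite}, $d_N(1/N)\le2N^{-2}\sum_kkW_k$. In case (i) the sum is $O(D_NN)$. In case (ii) it equals the expected squared Frobenius norm of the Jacobian, which is at most $N\Lambda_N^2$. In case (iii), boundedness gives $d_N(\theta)\to0$ for $e^{-\theta}=\sqrt{1-\eta_N}$, and this $\theta$ is at least $1/N$.
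\end{proof}

\begin{lemma}[cf.\ \cite{HS}]\label{lem:path}
Let $\P(G_0\in E)\ge p$, and let $\sigma:E\to\R^N$ satisfy
\[
\P\big(G_0,G_\theta\in E,\ \|\sigma(G_0)-\sigma(G_\theta)\|>\rho\big)\le p^2/2 .
\]
Let $n$ be even. With probability at least $(p^2/2)^n$, all of $G_0,G_\theta,\dots,G_{n\theta}$ lie in $E$ and consecutive values of $\sigma$ differ by at most $\rho$.
\end{lemma}

\begin{proof}
Let $\mathsf K$ be the transition kernel for time $\theta$, restricted to pairs of points in $E$ whose $\sigma$-values differ by at most $\rho$. It is self-adjoint on Gaussian $L^2$. The unrestricted kernel is positive semidefinite and fixes constants, so $\P(G_0,G_\theta\in E)\ge p^2$. Hence $\la1,\mathsf K1\ra\ge p^2/2$. The probability in question is $\la1,\mathsf K^n1\ra$. Jensen's inequality for the spectral measure bounds it below by $\la1,\mathsf K1\ra^n$.
\end{proof}

\begin{lemma}\label{lem:regular}
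For every $\zeta\in(0,1)$ there is $q>0$, independent of $N$, with the following property. Every finite nonempty subset $\Gamma$ of the unit ball of $\R^N$ has a subset of size at least $q|\Gamma|$ whose uniform measure has covariance at most $\zeta\,\mathrm{Id}$.
\end{lemma}

\begin{proof}
Let $y$ be the barycenter of $\Gamma$, and suppose the variance along a unit vector $e$ exceeds $\zeta$. Split $\Gamma$ into at most $n=\lceil2/\sqrt\zeta\rceil$ cells, on each of which $\la e,\cdot\ra$ varies by at most $\sqrt\zeta$. The variance along $e$ within a cell is at most $\zeta/4$. So the barycenter $y'$ of the cell of a uniformly random point satisfies $\E\|y'\|^2\ge\|y\|^2+3\zeta/4$. Since $\|y'\|\le1$, some cell of mass at least $\zeta/(4n)$ has $\|y'\|^2\ge\|y\|^2+\zeta/2$. Pass to this cell and repeat. There can be at most $2/\zeta$ rounds.
\end{proof}

\section{Properties of thin solutions}\label{sec:thin}

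\subsection{Stability forces thinness}

\begin{definition}
A vector $h\in\R^M$ is \emph{$t$-thin} if $h\ge\kappa\one$ and at most $t^{7/4}N$ of its entries are at most $\kappa+t$. A solution $\tau$ is $t$-thin if $G\tau$ is.
\end{definition}

\begin{definition}
A \emph{slow selection} is a sequence of measurable sets $E=E_N\subseteq\R^{M\times N}$, together with measurable choices $\sigma(G)\in\cS(G,\kappa)$ for $G\in E$, with the following property. For some $\theta_N\to0$ with $N\theta_N\to\infty$, and for every fixed $\rho>0$,
\begin{equation}\label{eq:slow}
\sup_{\theta\le\theta_N}\P\big(G_0,G_\theta\in E,\ \|\sigma(G_0)-\sigma(G_\theta)\|>\rho\big)\to0 .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:thin}
There is $t_0=t_0(\alpha,\kappa)\in(0,1)$ such that, for every fixed $t\in(0,t_0]$ and every slow selection,
\[
\P\big(G\in E\text{ and }\sigma(G)\text{ is not $t$-thin}\big)\to0 .
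\]
\end{proposition}

\begin{proof}
Suppose not. After passing to a subsequence and shrinking $E$, we may assume that $\P(G\in E)\ge p>0$, and that on $E$ the solution $\sigma(G)$ is not $t$-thin and $\|G\|_\op\le C_0\sqrt N$. Put
\[
r=t^{9/10},\qquad L=\lceil10t^{-7/4}\rceil,\qquad q=\lceil1/\theta_N\rceil,\qquad n=2Lq=o(N).
\]
Write $G^{(j)}=G_{j\theta_N}$ and $\sigma_j=\sigma(G^{(j)})$. By Lemma~\ref{lem:path}, with probability at least $e^{-o(N)}$,
\begin{equation}\label{eq:goodpath}
G^{(0)},\dots,G^{(n)}\in E\qquad\text{and}\qquad\|\sigma_{j+1}-\sigma_j\|\le r\quad\text{for all }j<n .
\end{equation}
Let $V$ be a subspace of dimension at most $L$. Its unit ball has an $r$-net of size at most $(3/r)^L$. Two points of $\Sigma$ within $3r$ of the same net point differ in at most $9r^2N$ coordinates. Hence
\begin{equation}\label{eq:count}
|\{\tau\in\Sigma:\operatorname{dist}(\tau,V)\le2r\}|\le(3/r)^Le^{N\ent(9r^2)} .
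\end{equation}

\smallskip\noindent\emph{Step 1: building a ladder.}
Fix $\ell\le L$ and $j_1<\dots<j_\ell\le n-q$. Condition on the process up to step $j_\ell$, and assume that the matrices at these $\ell$ steps lie in $E$. For fixed $\tau$, the entries of $G^{(j_\ell+q)}\tau$ are then independent Gaussians with variance in $[1/2,1]$. By the operator norm bound, half of them have mean $O(1)$. So $\tau$ solves $G^{(j_\ell+q)}$ with probability at most $e^{-c_0N}$, where $c_0=c_0(\alpha,\kappa)>0$.

Take $t_0$ so small that $\ent(9r^2)\le c_0/2$. By \eqref{eq:count} and a union bound, outside an event of probability $e^{-\Omega(N)}$, no such $G^{(j_\ell+q)}$ has a solution within $2r$ of $\operatorname{span}(\sigma_{j_1},\dots,\sigma_{j_\ell})$.

Assume this and \eqref{eq:goodpath}. Let $j_1=0$. Let $j_{\ell+1}$ be the first $j>j_\ell$ at which $\sigma_j$ has distance at least $r$ from $\operatorname{span}(\sigma_{j_1},\dots,\sigma_{j_\ell})$. Then $j_{\ell+1}\le j_\ell+q$, and that distance is at most $2r$. Thus with probability at least $e^{-o(N)}$ there is a \emph{ladder}. By this we mean indices $j_1<\dots<j_L\le n$ and points $\tau_1,\dots,\tau_L\in\Sigma$ such that:
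\begin{itemize}[nosep]
\item each $\tau_\ell$ is a solution of $G^{(j_\ell)}$ that is not $t$-thin;
\item for $\ell\ge2$, the distance from $\tau_\ell$ to $\operatorname{span}(\tau_1,\dots,\tau_{\ell-1})$ lies in $[r,2r]$.
\end{itemize}

\smallskip\noindent\emph{Step 2: ladders are exponentially unlikely.}
Let $\psi$ equal $0$ below $\kappa$, equal $3/2$ on $[\kappa,\kappa+t]$, and equal $1$ above $\kappa+t$. We claim that, for $t_0$ small,
\begin{equation}\label{eq:test}
\E\psi(\kappa+Y)\le1+t^2\qquad\text{whenever }Y\sim\mathcal N(\mu,v)\text{ with }v\ge r^2 .
\end{equation}
The left side equals $1+\frac12\P(0\le Y\le t)-\P(Y<0)$. If $\mu\le v/(4t)$, the density of $Y$ at $y\in[0,t]$ is at most $e^{1/2}<2$ times its density at $-y$. The left side is then at most $1$. If $\mu>v/(4t)$, then $\mu-t\ge v/(8t)$, and so $\P(Y\le t)\le e^{-r^2/(128t^2)}\le t^2$. This proves \eqref{eq:test}.

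Fix the indices, and fix points satisfying the distance condition. The processes $\theta\mapsto G_\theta v$ are independent for orthogonal vectors $v$. So, given the fields of $\tau_1,\dots,\tau_{\ell-1}$ in their respective instances, the entries of $G^{(j_\ell)}\tau_\ell$ are independent Gaussians of variance at least $r^2$. Apply \eqref{eq:test} and Markov's inequality to the product of $\psi$ over all $LM$ fields. The fixed data form a ladder with probability at most $e^{LMt^2}(3/2)^{-Lt^{7/4}N}$. By \eqref{eq:count}, the expected number of ladders is at most
\[
\exp\Big(N\log2+LN\big[\ent(9r^2)+\alpha t^2-t^{7/4}\log\tfrac32\big]+o(N)\Big).
\]
Since $r^2=t^{9/5}$, the bracket is at most $-t^{7/4}/5$ when $t_0$ is small. The expectation is then at most $e^{-N}$, which contradicts Step 1.
\end{proof}

\subsection{Gibbs measures are not thin}

We use two smooth versions of the constraint $h\ge\kappa$. For $w\in(0,1/4)$, let
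\[
V_w(h)=\Phi\Big(\frac{h-\kappa+w}{w^2}\Big),\qquad U_w(h)=w+(1-w)V_w(h).
\]
Both choices $U\in\{U_w,V_w\}$ take values in $(0,1)$ and satisfy
\begin{equation}\label{eq:wall}
1-U\text{ is log-concave},\qquad U\ge1-w\text{ on }[\kappa,\infty),\qquad U\le2w\text{ on }(-\infty,\kappa-2w].
\end{equation}
Put $R=100C_0/\sqrt\alpha$. Let $\phi_t$ equal $1$ up to $\kappa+t/2$ and $0$ from $\kappa+t$ on. Let $\chi$ equal $0$ up to $R$ and $1$ from $R+1$ on. Both functions are linear in between. Since $\chi(h)\le h^2/R^2$,
\begin{equation}\label{eq:chi}
\sum_a\chi(\la g^a,\tau\ra)\le\frac{\alpha\|G\|_\op^2}{10^4C_0^2}\qquad\text{for all }\tau\in\Sigma .
\end{equation}

The next lemma says that imposing a fresh constraint leaves mass of order $t$ near or below its boundary, unless the field is large or barely random. It is essential that the means $x$ are unrestricted.

\begin{lemma}\label{lem:edge}
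For every $r\in(0,1)$ there is $b=b(r)\in(0,1/4)$ such that the following holds for all $t\le1$, $w\le b$ and $U\in\{U_w,V_w\}$. Let $\nu$ be a finitely supported probability measure on pairs $(x,v)\in\R\times\R^N$ with $\|v\|\le1$. Let $g$ be a standard Gaussian vector and put $h=x+\la g,v\ra$. Let $\nu^g$ be the probability measure proportional to $U(h)\nu$. Then
\begin{equation}\label{eq:edge}
\E\,\nu^g\big[\phi_t(h)+2bt\,\chi(h)+2bt\,\one\{\|v\|<r\}\big]\ge bt .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1/12)$ so small that the following holds: if $Y$ is Gaussian with standard deviation in $[r,1]$ and $\P(Y\le\kappa-1)\le6\beta$, then $\P(Y<R+1)\le1/4$. Put $b=\beta^2/9$.

We sample from $\nu^g$ by rejection. Draw an i.i.d.\ sequence $(x_i,v_i)$ from $\nu$, independently of $g$. Accept trial $i$ with probability $U(h_i)$, and output the first accepted pair. We condition on the sequence and prove \eqref{eq:edge} for the output, averaging over $g$ and the acceptance decisions.

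Let $\P_i$ be the law given that the first $i-1$ trials are rejected. Under $\P_i$, the density of $g$ relative to the Gaussian measure is proportional to $\prod_{j<i}(1-U(h_j))$, which is log-concave. Apply \ref{F:iso} to the set $\{h_i<\kappa\}$, and use $\Phi'\ge\frac12\min(\Phi,1-\Phi)$. This gives
\begin{equation}\label{eq:slab}
\P_i(\kappa\le h_i\le\kappa+t/2)\ge\frac t4\,\P_i(h_i<\kappa)\,\P_i(h_i>\kappa+t/2).
\end{equation}
Let $i_*\le\infty$ be the first $i$ with $\P_i(h_i<\kappa)\le\beta$. For $i<i_*$, inequality \eqref{eq:slab} and the bound $U\ge1/2$ on $[\kappa,\infty)$ give
\[
\P_i(i\text{ is accepted},\ h_i\le\kappa+t/2)\ge\frac{\beta t}{8}\,\P_i(h_i>\kappa+t/2).
\]
So the left side is at least $\frac{\beta t}9\,\P_i(i\text{ is accepted})$. If the output comes before trial $i_*$ with probability at least $\beta$, then the first term of \eqref{eq:edge} has mean at least $\beta^2t/9=bt$.

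Otherwise $i_*$ is finite, and the output is trial $i_*$ with probability at least $(1-\beta)^2(1-w)\ge1-3\beta\ge3/4$. If $\|v_{i_*}\|<r$, the third term of \eqref{eq:edge} suffices. Suppose instead that $\|v_{i_*}\|\ge r$. Under the standard Gaussian law of $g$ we have $\E U(h_{i_*})\ge1-3\beta$, so \eqref{eq:wall} gives $\P(h_{i_*}\le\kappa-1)\le6\beta$. By the choice of $\beta$, the output has $h\ge R+1$ with probability at least $1/2$. Now the second term suffices.
\end{proof}

\paragraph{Parameters.}
For each $r\in(0,1)$ we now fix $b=b(r)$ and a number $t=t(r)\in(0,t_0]$, so small that
\begin{equation}\label{eq:params}
t^{7/4}\le s\le\frac1{10},\qquad\text{where }s=s(r):=\frac{\alpha bt}{100}.
\end{equation}
We put $f=\phi_t+2bt\chi$, so that $0\le f\le2$. Given $U$, define
\[
H_0(\tau)=-\sum_a\log U(\la g^a,\tau\ra),\qquad H_1(\tau)=H_0(\tau)+\sum_a\phi_t(\la g^a,\tau\ra),\qquad Z_i(T)=\sum_{\tau\in T}e^{-H_i(\tau)} .
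\]
By \eqref{eq:wall} and \eqref{eq:params}, and because $H_0\ge0$,
\begin{equation}\label{eq:basic}
H_1(\tau)\le2wM+sN\ \text{ if $\tau$ is $t$-thin},\qquad Z_0(T)\le1+|\{\tau\in T:H_0(\tau)\le N\}| .
\end{equation}
We will also use that $0\le\phi_t\le1$. If $\mu$ is the probability measure proportional to $U(h)e^{-\phi_t(h)}\nu$, then
\begin{equation}\label{eq:compare}
\mu[f(h)]\ge e^{-1}\nu^g[f(h)] .
\end{equation}

For a random measure that is spread out on average, Lemma~\ref{lem:edge} improves to a bound that holds for almost all $g$. Below, $\nu$ is a measure on $\Sigma$ and $h=\la g,\tau\ra$.

\begin{lemma}\label{lem:spread}
Let $r\in(0,1)$, $w\le b(r)$, $U=U_w$ and $\Lambda>0$. There is an integer $L$, independent of $N$, with the following property. Let $\nu$ be a random probability measure on $\Sigma$ with $\E\nu(\B(x,2r))\le2/L$ for all $x\in\R^N$. Put $\Theta(g)=\E_\nu\,\nu^g[f(h)]$. Then the set $\{g:\Theta(g)<\frac34bt\}$ has standard Gaussian measure at most $e^{-\Lambda}$.
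\end{lemma}

\begin{proof}
The matrix $\E\nu[\tau\tau^\top]$ has trace $1$. Let $P$ project onto its top $n$ eigenvectors, and let $P^\perp=\mathrm{Id}-P$. The functions $f$ and $U$ are bounded and Lipschitz, and $U\ge w$. So there is $C=C(r,w)$ such that, for $z$ in the range of $P^\perp$,
\[
|\Theta(g+z)-\Theta(g)|\le C\,\E\nu\big[|\la z,\tau\ra|\big]\le C\|z\|/\sqrt n .
\]
By Gaussian concentration, we can choose $n=n(r,w,\Lambda)$ so that $\Theta\ge\E[\Theta\mid Pg]-bt/8$ outside a set of measure $e^{-\Lambda}$.

The set $\{\tau:\|P^\perp\tau\|<r\}$ is covered by $(3/r)^n$ balls of radius $2r$. Also $\nu^g\le\nu/w$. Apply Lemma~\ref{lem:edge} conditionally on $\nu$ and $Pg$, with $x=\la Pg,\tau\ra$ and $v=P^\perp\tau$. This gives
\[
\E[\Theta\mid Pg]\ge bt\Big(1-\frac{4(3/r)^n}{wL}\Big),
\]
which is at least $\frac78bt$ for large $L$.
\end{proof}

\section{Thin solutions create entropy}\label{sec:entropy}

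Throughout this section $r\in(0,1)$ is fixed, and $b,t,s$ are as in \eqref{eq:params}.

\subsection{A fixed ball}

\begin{proposition}\label{prop:fixed}
For every $\eps>0$ there is $c'>0$ such that the following holds for large $N$. Fix a Hamming ball $B$, a matrix $D$ with $\|D\|_\op\le2C_0\sqrt N$, and $\vartheta\in[r,1]$. Let $G=D+\vartheta G'$, where $G'$ is a standard Gaussian matrix. Then
\[
\P\big(B\text{ contains a $t$-thin solution of $G$, and }|\cQ_\eps(G)\cap B|\le e^{sN}\big)\le e^{-c'N}.
\]
\end{proposition}

\begin{proof}
Take $U=V_w$, with $w\le b$ so small that $2wM\le sN$ and $4w^2M+8w^4N\le\eps N$. For $h\le\kappa-2w$ we have $-\log V_w(h)\ge(\kappa-h)^2/(8w^4)$. Hence $H_0(\tau)\le N$ implies $\tau\in\cQ_\eps(G)$. Let
\[
Y(G')=\log Z_0(B)-\log Z_1(B).
\]
By \eqref{eq:basic}, we have $Y\le4sN$ on the event in the statement.

Let $\mu$ be the Gibbs measure of $H_1$ on $B$. Jensen's inequality gives $Y\ge\sum_a\mu[\phi_t(\la g^a,\tau\ra)]$. The Gibbs measure without row $a$ is independent of row $a$ of $G'$. Apply Lemma~\ref{lem:edge} to it, with $x=(D\tau)_a$ and $v=\vartheta\tau$. Together with \eqref{eq:compare}, this gives $\E\mu[f(\la g^a,\tau\ra)]\ge e^{-1}bt$. Since $\E\|G\|_\op^2\le9C_0^2N$, the bound \eqref{eq:chi} yields
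\[
\E Y\ge e^{-1}btM-18bt\alpha N/10^4\ge25sN .
\]
Finally, $|(\log V_w)'(h)|\le C(1+|h|)$, so
\[
|Y(G')-Y(G'')|\le C'\big(\sqrt N+\|G'\|_\op+\|G'-G''\|_F\big)\|G'-G''\|_F .
\]
Suppose the event has probability $e^{-\ell}$. The coupling in \ref{F:transport} then gives $21sN\le C''(\sqrt{N\ell}+\ell)$. Hence $\ell\ge c'N$.
\end{proof}

\subsection{A set chosen after seeing the disorder}

We now allow the set to be chosen from an exponentially large family, with full knowledge of $G$. In return, we require that it contain many separated points of low energy. Here $G$ is again standard Gaussian.

\begin{proposition}\label{prop:gain}
Let $w\le b$, $U=U_w$ and $K>0$. There is $L$ such that the following holds for every deterministic family $\cT=\cT_N$ of at most $e^{KN}$ subsets of $\Sigma$. With high probability, $Z_0(T)\ge e^{sN}$ for every $T\in\cT$ that contains $L$ points with $H_1\le3sN$ at pairwise distances greater than $40r$.
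\end{proposition}

\begin{proof}
Each row contributes between $0$ and $C_w=1+\log(1/w)$ to $H_1$. For $\lambda\in(0,s)$, put
\[
\xi=\lambda r^2,\qquad m=\lfloor\xi N/(2C_w)\rfloor .
\]
Since $m/N$ is of order $\lambda$, we can fix $\lambda$ so small that, for large $N$,
\begin{equation}\label{eq:lambda}
m\le M/20\qquad\text{and}\qquad\frac{\lambda^2N}{2s^2m}\le\Big(\frac{bt}{100}\Big)^2 .
\end{equation}
Let $n=\lceil2/\xi\rceil$ and $k_0=0$. For $0\le j\le n$, let $L_j$ be given by Lemma~\ref{lem:spread} with
\[
\Lambda_j=50\big(1+3C_w(K+k_j+1)/\xi\big),
\]
and let $k_{j+1}=k_j+L_j$. We take $L=k_n+1$.

Suppose the conclusion fails with probability bounded below along a subsequence. On the failure event, let $T=T(G)$ be the first set in $\cT$ that violates it.

\smallskip\noindent\emph{Step 1: removing dominant balls.}
Let $W$ be an independent standard Gaussian vector in $\R^N$. For $T'\subseteq T$, put
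\[
F(T')=\frac1N\,\E_W\log\sum_{\tau\in T'}\exp\big(-H_1(\tau)+s\sqrt N\la W,\tau\ra\big).
\]
Start from $T_0=T$. If some $x\in T_k$ has $F(T_k\cap\B(x,4r))\ge F(T_k)-\xi$, let $x_k$ be the first such point and put $T_{k+1}=T_k\setminus\B(x_k,20r)$. Stop when there is no such point, or when $k=k_n$.

Each step removes at most one of the $L$ given points. So every $T_k$ contains a point with $H_1\le3sN$, and $-1\le F(T_k)\le1$. We now define a set $T_*$, a random vector $W'$ and a \emph{type} $j\in\{0,\dots,n\}$.
\begin{enumerate}[label=(\alph*)]
\item If the process stops at some $k<k_n$, let $T_*=T_k$, $W'=W$ and $j=n$.
\item Otherwise, let $j<n$ be the first index with $F(T_{k_j})-F(T_{k_{j+1}})\le\xi$. Let $T_*=T_{k_j}$. Let $J$ be uniform on $\{k_j,\dots,k_{j+1}-1\}$, drawn with fresh randomness, and put $W'=W+(\lambda\sqrt N/s)\,x_J$.
\end{enumerate}
Along a further subsequence, there are a fixed $j$ and $p>0$ such that the following event has probability at least $p$: the conclusion fails, the type is $j$, and $\|G\|_\op\le C_0\sqrt N$. \emph{We condition on this event for the rest of the proof.} The set $T_*$ is a function of $G$, and it takes at most $e^{(K+k_j)N}$ values.

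For $A\subseteq[M]$, let $H_{1,A}$ be the part of $H_1$ coming from the rows in $A$. Define a probability measure on $T_*$ by
\[
\nu_A(\tau)\propto\exp\big(-H_{1,A}(\tau)+s\sqrt N\la W',\tau\ra\big).
\]
We only use sets with $|A|\ge M-m$. For these, $0\le H_1-H_{1,A}\le\xi N/2$.

\smallskip\noindent\emph{Step 2: the measures $\nu_A$ are spread out.}
We claim that for every $G$ in the conditioning event, every such $A$, and every $x\in\R^N$,
\begin{equation}\label{eq:spread}
\E\big[\nu_A(\B(x,2r))\mid G\big]\le2/L_j .
\end{equation}
The logarithm in the definition of $F$ is $s\sqrt N$-Lipschitz in $W$. For each fixed set, it is therefore within $\xi N/8$ of its mean with probability $1-e^{-\Omega(N)}$.

In case (a), the set $T_*\cap\B(x,2r)$ is contained in $\B(x',4r)$ for some $x'\in T_*$. By the stopping rule, its $\nu_A$-measure is at most $\exp(N[-\xi+\xi/4+\xi/2])$ with probability $1-e^{-\Omega(N)}$. This gives \eqref{eq:spread}.

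In case (b), we have $F(T_*\cap\B(x_J,4r))\ge F(T_*)-2\xi$. The shift in $W'$ adds $\lambda N(1-\|\tau-x_J\|^2/2)$ to the exponent. So with probability $1-e^{-\Omega(N)}$,
\[
\nu_A\big(\Sigma\setminus\B(x_J,8r)\big)\le\exp\big(N[2\xi+\xi/4+\xi/2-24\lambda r^2]\big)\le e^{-\xi N}.
\]
The points $x_k$ are more than $20r$ apart, so $\B(x,2r)$ meets at most one of the sets $\B(x_k,8r)$. The left side of \eqref{eq:spread} is thus at most $1/L_j+o_N(1)$.

\smallskip\noindent\emph{Step 3: a typical row is almost fresh.}
Let $\pi$ be a uniform permutation of $[M]$, and let $i$ be uniform on $\{M-m+1,\dots,M\}$. Take both independent of everything else. Put
\[
A=\{\pi(1),\dots,\pi(i-1)\},\qquad a=\pi(i),\qquad\cB=\big(\pi,\,i,\,T_*,\,(g^{a'})_{a'\in A}\big).
\]
Given $T_*$, the matrix $G$ is a standard Gaussian matrix conditioned on an event. Its relative entropy with respect to the Gaussian measure is therefore at most $(K+k_j)N+\log(1/p)$, on average over $T_*$. Expand this relative entropy by the chain rule in the order $\pi$, and keep only the last $m$ terms. This gives
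\begin{equation}\label{eq:info1}
\E\,\KL\big(\mathrm{Law}(g^a\mid\cB)\,\big\|\,\mathcal N(0,\mathrm{Id})\big)\le\frac{(K+k_j)N+\log(1/p)}m\le\frac{\Lambda_j}{50}-1 .
\end{equation}
Given $G$, the law of $W'$ is a mixture of standard Gaussians with shifts of length at most $\lambda\sqrt N/s$. Hence the mutual information satisfies
\[
\mathrm I(G;W'\mid T_*)\le\E\,\KL\big(\mathrm{Law}(W'\mid G)\,\big\|\,\mathcal N(0,\mathrm{Id})\big)\le\frac{\lambda^2N}{2s^2}.
\]
The chain rule and \eqref{eq:lambda} now give
\begin{equation}\label{eq:info2}
\mathrm I(g^a;W'\mid\cB)\le(bt/100)^2 .
\end{equation}

The measure $\nu_A$ is a function of $(\cB,W')$. By \eqref{eq:spread}, its conditional law given $\cB$ satisfies the hypothesis of Lemma~\ref{lem:spread}. Let $\Theta_\cB$ be the resulting function. By \ref{F:KL} and \eqref{eq:info1}, we have $\Theta_\cB(g^a)\ge\frac34bt$ with probability at least $49/50$.

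By \eqref{eq:info2} and Pinsker's inequality, replacing $W'$ by a conditionally independent copy given $\cB$ changes the law of $(\cB,g^a,W')$ by at most $bt/100$ in total variation. Using \eqref{eq:compare} and $0\le f\le2$, we conclude that
\begin{equation}\label{eq:lower}
\E\,\nu_{A\cup\{a\}}\big[f(\la g^a,\tau\ra)\big]\ge e^{-1}\Big(\frac34\cdot\frac{49}{50}-\frac1{50}\Big)bt>\frac{bt}4 .
\end{equation}

\smallskip\noindent\emph{Step 4: the contradiction.}
Put $A^+=A\cup\{a\}$. Given $(G,W',A^+)$, the index $a$ is uniform in $A^+$. So the left side of \eqref{eq:lower} is an average over the rows of $A^+$, and $|A^+|\ge0.9\alpha N$.

The external field term in $\nu_{A^+}$ has absolute value at most $s\|W\|_1+\lambda N$. Recall that $Z_0(T)<e^{sN}$, and that $T_*$ contains a point with $H_1\le3sN$. By Jensen's inequality,
\[
\nu_{A^+}\Big[\sum_{a'\in A^+}\phi_t(\la g^{a'},\tau\ra)\Big]\le\log\nu_{A^+}\Big[e^{\sum_{a'\in A^+}\phi_t(\la g^{a'},\tau\ra)}\Big]\le sN+C_wm+3sN+2(s\|W\|_1+\lambda N).
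\]
The right side has mean at most $9sN$. Together with \eqref{eq:chi}, this bounds the left side of \eqref{eq:lower} by
\[
\frac{10s}{\alpha}+\frac{bt}{1000}=\frac{bt}{10}+\frac{bt}{1000},
\]
which is a contradiction.
\end{proof}

\subsection{Controlling large violations}

Since $U_w\ge w$, the points counted by $Z_0$ may violate a few constraints by a large amount. To avoid this, we apply Proposition~\ref{prop:gain} in many nearly orthogonal directions.

\begin{proposition}\label{prop:star}
For every $\eps>0$ there are $\eta>0$ and $L$ such that, with high probability, the following holds for every Hamming ball $B$. Suppose $B$ contains $L$ points at pairwise distances greater than $40r$, and for each of these points $\tau$, the vector $G\tau$ is within $\sqrt{\eta N}$ of a $t$-thin vector. Then $|\cQ_\eps(G)\cap B|\ge e^{sN/2}$.
\end{proposition}

\begin{proof}
We choose a large integer $\ell$ and put $\zeta=1/\ell$. We then choose $w\le b$ small, and finally $\eta$ small and $L$ large. Let $U=U_w$, and let $\mathcal M$ be a $\zeta$-net of the unit ball of size at most $(3/\zeta)^N$. Let $\cT$ consist of the sets
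\begin{equation}\label{eq:slabs}
\{\tau\in B:\ |\la\tau-y_0,\,y_i-y_0\ra|\le3\zeta\text{ for }1\le i<k\},
\end{equation}
where $B$ is a Hamming ball, $1\le k\le\ell$, and $y_0,\dots,y_{k-1}\in\mathcal M$. Then $|\cT|\le e^{KN}$ for some $K=K(\ell)$. We work on the event that $\|G\|_\op\le C_0\sqrt N$ and the conclusion of Proposition~\ref{prop:gain} holds for $\cT$.

\smallskip\noindent\emph{Step 1: many large families.}
Let $B$ be as in the statement. The functions $\log U_w$ and $\phi_t$ are Lipschitz. So by \eqref{eq:basic}, the $L$ given points have $H_1\le3sN$ once $w$ and $\eta$ are small. By Lemma~\ref{lem:regular}, a subset $\Gamma$ containing a fixed proportion of them has covariance at most $(\zeta^3/8)\mathrm{Id}$. Take $y_0\in\mathcal M$ within $\zeta$ of the barycenter of $\Gamma$. By convexity,
\begin{equation}\label{eq:center}
\|(\kappa\one-Gy_0)_+\|\le(\sqrt\eta+C_0\zeta)\sqrt N .
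\end{equation}
By Chebyshev's inequality, each condition in \eqref{eq:slabs} excludes at most a fraction $\zeta/2$ of $\Gamma$. So every set $T$ of the form \eqref{eq:slabs}, with this $B$ and this $y_0$, contains half of $\Gamma$. If $L$ is large, Proposition~\ref{prop:gain} gives $Z_0(T)\ge e^{sN}$.

For $k=1,\dots,\ell$ in turn, consider the set \eqref{eq:slabs} defined by $y_0,\dots,y_{k-1}$. By \eqref{eq:basic}, it has at least $e^{sN}-1$ points with $H_0\le N$. By \eqref{eq:wall}, each of them has at most $N/\log(1/(2w))$ fields below $\kappa-2w$. For small $w$, this number is at most $\zeta^2N$, and $[M]$ has at most $e^{sN/4}$ subsets of at most this size.

The pigeonhole principle and Lemma~\ref{lem:regular} now give a family $\cF_k$ of at least $2e^{sN/2}$ of these points with two properties. Its covariance is at most $\zeta\,\mathrm{Id}$. Its points have fields below $\kappa-2w$ only in one common set $A_k$ of at most $\zeta^2N$ rows. Take $y_k\in\mathcal M$ within $\zeta$ of the barycenter of $\cF_k$, and continue.

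For $1\le i<k$ we have $|\la y_k-y_0,y_i-y_0\ra|\le5\zeta$. So the Gram matrix of the $\ell$ vectors $y_k-y_0$ has norm at most $9$. Split $\tau-y_0$ into three terms, using the barycenter of $\cF_k$ and the point $y_k$. We obtain
\begin{equation}\label{eq:Xi}
\Xi:=\frac1\ell\sum_{k=1}^\ell\frac1{|\cF_k|}\sum_{\tau\in\cF_k}(\tau-y_0)(\tau-y_0)^\top\preceq33\zeta\,\mathrm{Id},
\end{equation}
because $3(\zeta+\zeta^2+9\zeta)\le33\zeta$.

\smallskip\noindent\emph{Step 2: choosing the families without the exceptional rows.}
Fix any Hamming ball $B$, any $y_0\in\mathcal M$, and any $A\subseteq[M]$ with $|A|\le\zeta N$. Call a tuple $(\cF_1,\dots,\cF_\ell)$ of subsets of $B$ \emph{admissible} if:
\begin{itemize}[nosep]
\item each $\cF_k$ has at least $2e^{sN/2}$ points, and \eqref{eq:Xi} holds;
\item $\la g^a,\tau\ra\ge\kappa-2w$ for all $a\notin A$ and all $\tau\in\bigcup_k\cF_k$.
\end{itemize}
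If an admissible tuple exists, take the first one in a fixed ordering, with its matrix $\Xi$. This choice is independent of the rows in $A$.

Let $Y=\sum_{a\in A}\la g^a,\Xi g^a\ra$. Since $\operatorname{tr}\Xi\le4$, the chi-square moment generating function and \eqref{eq:Xi} give
\[
\E\, e^{Y/(132\zeta)}\le e^{8|A|/(132\zeta)},\qquad\text{and so}\qquad\P\big(Y>9\sqrt\zeta N\big)\le e^{-N/(132\sqrt\zeta)} .
\]
Here we average only over the rows in $A$, under their Gaussian law. There are at most $(N+1)2^{N+M}(3/\zeta)^N$ triples $(B,y_0,A)$. If $\ell$ is large, then with high probability $Y\le9\sqrt\zeta N$ for every triple that has an admissible tuple.

Step 1 provides an admissible tuple for our $B$ and $y_0$, with $A=\bigcup_kA_k$. Consider the first admissible tuple for this triple. By Markov's inequality, one of its families has at least $e^{sN/2}$ points with $\sum_{a\in A}\la g^a,\tau-y_0\ra^2\le18\sqrt\zeta N$. By \eqref{eq:center}, each such point satisfies
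\[
\|(\kappa\one-G\tau)_+\|\le2w\sqrt M+\big(\sqrt\eta+C_0\zeta+5\zeta^{1/4}\big)\sqrt N .
\]
This is at most $\sqrt{\eps N}$ when $\zeta$, $w$ and $\eta$ are small.
\end{proof}

\section{Proofs of main results}\label{sec:main}

\subsection{An auxiliary combinatorial lemma}

\begin{lemma}\label{lem:isolation}
For all $s,K>0$ there is $\Delta>0$ such that the following holds for large $N$. Fix $\cF\subseteq\Sigma$, $y\in\R$ and an integer $\Lambda\ge1$. Let $g$ be a standard Gaussian vector, and put $\mathsf N(z)=|\{\tau\in\cF:\la g,\tau\ra\ge z\}|$. Then
\[
\P\big(\mathsf N(y)\ge\Lambda e^{sN}\text{ and }\mathsf N(y+\Delta\sqrt N)<\Lambda\big)\le e^{-KN}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1/2)$ with $\ent(\gamma)<s$, and put $d=\lceil\gamma N\rceil$. Form $\cF'$ by keeping each point of $\cF$ with probability $1/(4\Lambda)$, independently of the other points and of $g$.

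Suppose $g$ lies in the event of the lemma. Then with probability at least $1/2$, the set $\cF'$ has no point with $\la g,\tau\ra\ge y+\Delta\sqrt N$, and it has at least $e^{sN}/8$ points with $\la g,\tau\ra\ge y$. By \ref{F:sauer}, the latter points take all sign patterns on some set $J$ of $d$ coordinates. For $x\in\{\pm N^{-1/2}\}^J$, put
\[
u(x)=\max\{\la g_{J^c},\tau_{J^c}\ra:\ \tau\in\cF',\ \tau_J=x\}.
\]
We then have
\begin{equation}\label{eq:layer}
y\le u(x)+\la g_J,x\ra\le y+\Delta\sqrt N\qquad\text{for all }x .
\end{equation}

Now fix $J$, $\cF'$ and $g_{J^c}$, which determine $u$. Suppose that two vectors $g_J$ and $g_J'$ both satisfy \eqref{eq:layer}. Taking $x$ with the signs of $g_J-g'_J$ gives $\|g_J-g'_J\|_1\le\Delta N$. So \eqref{eq:layer} confines $g_J$ to an $\ell_1$ ball, of volume $(2\Delta N)^d/d!\le(2e\Delta/\gamma)^d$. The Gaussian density is at most $1$. Summing over $J$, the probability in the lemma is at most $2\cdot2^N(2e\Delta/\gamma)^d$. This is at most $e^{-KN}$ when $\Delta$ is small.
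\end{proof}

\subsection{From approximate to exact solutions}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Delta$ be given by Lemma~\ref{lem:isolation} with parameters $s/2$ and $K=3$. Let $\eps\in(0,1)$ be small, and put $u=\eps^{1/4}$.

For $\tau\in\cQ_\eps(G)$, let $n_a=\lfloor(\kappa-\la g^a,\tau\ra)_+/u\rfloor$. Then $n\in\mathbb Z_{\ge0}^M$ and $\sum_an_a\le\|n\|^2\le u^2N$. For small $\eps$, at most $e^{sN/4}$ vectors $n$ have these properties. For each of them, put
\[
z=u(n+2\cdot\one),\qquad v=z/\|z\|,\qquad g=G^\top v,\qquad G^\perp=G-vg^\top .
\]
For fixed $n$, the vector $g$ is standard Gaussian and independent of $G^\perp$. The entries of $v$ are positive. For small $\eps$ we also have $\|z\|+1\le\Delta\sqrt N$.

For a Hamming ball $B$ and an integer $k$ with $|k|\le C_0\sqrt N+1$, define
\[
\cF(B,n,k)=\big\{\tau\in B:\ G^\perp\tau\ge(\kappa+u)\one-z-(k+1)v\big\}.
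\]
This set is independent of $g$. Since $G\tau=G^\perp\tau+\la g,\tau\ra v$,
\begin{equation}\label{eq:repair}
\tau\in\cF(B,n,k)\ \text{ and }\ \la g,\tau\ra\ge k+\Delta\sqrt N\quad\Longrightarrow\quad G\tau\ge(\kappa+u)\one\ge(\kappa+\eps)\one .
\end{equation}
There are at most $e^{2N}$ tuples $(B,n,k,\Lambda)$ with $1\le\Lambda\le2^N$. So with high probability, the event in Lemma~\ref{lem:isolation}, with $\cF=\cF(B,n,k)$ and $y=k$, occurs for none of them. Assume this, and assume $\|G\|_\op\le C_0\sqrt N$.

Let $B$ be a Hamming ball with $\Lambda:=\lfloor e^{-sN}|\cQ_\eps(G)\cap B|\rfloor\ge1$. Label each $\tau\in\cQ_\eps(G)\cap B$ by its vector $n$ and by $k=\lfloor\la g,\tau\ra\rfloor$. There are at most $e^{sN/2}$ labels, so some label $(n,k)$ is shared by at least $\Lambda e^{sN/2}$ points.

These points satisfy $G\tau\ge(\kappa+u)\one-z$ and $k\le\la g,\tau\ra<k+1$. Hence they lie in $\cF(B,n,k)$. By our assumption, at least $\Lambda$ points of $\cF(B,n,k)$ have $\la g,\tau\ra\ge k+\Delta\sqrt N$. By \eqref{eq:repair}, they belong to $\cS(G,\kappa+\eps)\cap B$.
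\end{proof}

\subsection{Proof of the local entropy theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We fix constants in the following order. None of them depends on the algorithm.
\begin{itemize}[nosep]
\item Let $\rho=\sqrt\iota/2$ and $r_1=\rho/40$. Put $t_1=t(r_1)$ and $s_1=s(r_1)$.
\item Let $\eps_1$ be given by Theorem~\ref{thm:exact} for $s_1/4$. Let $\eta$ and $L$ be given by Proposition~\ref{prop:star} for $r_1$ and $\eps_1$.
\item Let $\vartheta=\min\{1/2,\sqrt\eta/(2C_0)\}$ and $r_2=\vartheta/2$. Put $t_2=t(r_2)$ and $s_2=s(r_2)$.
\item Let $\eps_2$ be given by Theorem~\ref{thm:exact} for $s_2/2$. Put $c=\min\{\eps_1,\eps_2,s_1/5,s_2/3\}$.
\end{itemize}

\smallskip\noindent\emph{Step 1: a slow selection of bad solutions.}
Suppose the theorem fails with probability bounded below along a subsequence. By Markov's inequality, we can fix the seeds so that the resulting deterministic algorithm is stable and still fails with probability bounded below. Let $E$ be the set of matrices on which it fails. For $G\in E$, let $\sigma(G)$ be the first solution witnessing the failure.

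By \eqref{eq:hermite}, we have $d_N(\theta)\le\max(1,N\theta)\,d_N(1/N)$. So there is $\theta_N\to0$ with $N\theta_N\to\infty$ and $d_N(\theta_N)\to0$. Since $\delta_N\to0$, the pair $(E,\sigma)$ is a slow selection.

Remove from $E$ a set of probability $o_N(1)$. By Propositions~\ref{prop:thin} and~\ref{prop:star} and Theorem~\ref{thm:exact}, we may then assume the following for every $G\in E$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\|G\|_\op\le C_0\sqrt N$, and $\sigma(G)$ is both $t_1$-thin and $t_2$-thin;
\item the conclusion of Proposition~\ref{prop:star} holds for $r_1$ and $\eps_1$;
\item $\B(\sigma(G),3\rho)$ contains fewer than $e^{s_1N/2}$ points of $\cQ_{\eps_1}(G)$, and fewer than $e^{s_2N}$ points of $\cQ_{\eps_2}(G)$.
\end{enumerate}
Item (iii) holds because $3\rho\le2\sqrt\iota$ and \eqref{eq:main} fails for $\sigma(G)$.

\smallskip\noindent\emph{Step 2: fixing most of the disorder.}
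Write $G=G(X)=\sqrt{1-\vartheta^2}\,G^\circ+\vartheta X$, where $G^\circ$ and $X$ are independent standard Gaussian matrices. Let $(X_\theta)$ be a stationary Ornstein--Uhlenbeck process independent of $G^\circ$. The pair $(G(X_0),G(X_{\theta_N}))$ has the law of $(G_0,G_\theta)$ for some $\theta\le\theta_N$.

By \eqref{eq:slow} and Markov's inequality, we can fix $G^\circ$ with two properties. First, the set
\[
E^\circ=\{X:\ G(X)\in E,\ \|X\|_\op\le C_0\sqrt N\}
\]
has Gaussian measure at least some constant $p>0$. Second, writing $\sigma_X=\sigma(G(X))$,
\begin{equation}\label{eq:slow2}
\P\big(X_0,X_{\theta_N}\in E^\circ,\ \|\sigma_{X_0}-\sigma_{X_{\theta_N}}\|>\rho\big)\to0 .
\end{equation}
Let $\mathcal Y$ be a maximal subset of $\{\sigma_X:X\in E^\circ\}$ with pairwise distances greater than $\rho$. For $X\in E^\circ$, let $y(X)$ be the first point of $\mathcal Y$ within distance $\rho$ of $\sigma_X$.

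\smallskip\noindent\emph{Step 3: the set $\mathcal Y$ is locally small.}
Fix a point $\sigma_X\in\mathcal Y$. Any point $\sigma_{X'}\in\mathcal Y$ is a $t_1$-thin solution of $G(X')$, and
\[
\|G(X)\sigma_{X'}-G(X')\sigma_{X'}\|\le2\vartheta C_0\sqrt N\le\sqrt{\eta N}.
\]
Apply (ii) and (iii) to the matrix $G(X)$. They show that $\B(\sigma_X,3\rho)$ contains fewer than $L$ points of $\mathcal Y$.

We can therefore color $\mathcal Y$ greedily with $L$ colors, so that distinct points within distance $3\rho$ have different colors. For a suitable color, the set $E'$ of those $X\in E^\circ$ for which $y(X)$ has this color has Gaussian measure at least $p/L$.

\smallskip\noindent\emph{Step 4: the algorithm stays in a fixed ball.}
Let $n=2\lceil1/\theta_N\rceil=o(N)$ and $\theta_*=n\theta_N\ge1$. Apply Lemma~\ref{lem:path} to $E'$, using \eqref{eq:slow2}. With probability at least $e^{-o(N)}$, all of $X_0,X_{\theta_N},\dots,X_{\theta_*}$ lie in $E'$ and consecutive solutions are within distance $\rho$. Consecutive values of $y$ are then within distance $3\rho$ and have the same color. So they are all equal.

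Hence we can fix $X_0\in E'$ such that, with $y=y(X_0)$,
\begin{equation}\label{eq:stay}
\P\big(X_{\theta_*}\in E',\ \sigma_{X_{\theta_*}}\in\B(y,\rho)\ \big|\ X_0\big)\ge e^{-o(N)} .
\end{equation}
Given $X_0$, we have $G(X_{\theta_*})=D+\vartheta'G'$, where $G'$ is standard Gaussian and
\[
D=G(X_0)-\vartheta(1-e^{-\theta_*})X_0,\qquad\vartheta'=\vartheta\sqrt{1-e^{-2\theta_*}}\in[r_2,1].
\]
Here $\|D\|_\op\le2C_0\sqrt N$. On the event in \eqref{eq:stay}, the fixed Hamming ball $\B(y,\rho)$ contains a $t_2$-thin solution of $D+\vartheta'G'$, by (i). By (iii), it contains fewer than $e^{s_2N}$ points of $\cQ_{\eps_2}(D+\vartheta'G')$. Proposition~\ref{prop:fixed}, with $r=r_2$, bounds the probability of this by $e^{-c'N}$. This contradicts \eqref{eq:stay}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof uses the one-sided form of the constraints in two essential places. Lemma~\ref{lem:edge} needs $1-U$ to be log-concave. The implication \eqref{eq:repair} needs that raising a field never violates a constraint.

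\begin{problem}
Prove Theorem~\ref{thm:main} for the symmetric binary perceptron, and for non-Gaussian disorder.
\end{problem}

Counting all points of the ball shows that the local entropy is $O(\iota\log(1/\iota))$ as $\iota\to0$. Our lower bound is far smaller.

\begin{problem}
Find the order, as $\iota\to0$, of the smallest local entropy at radius $\iota N$ that a stable algorithm can attain.
\end{problem}

Finally, Theorem~\ref{thm:main} concerns the number and the margin of nearby solutions. The physics picture also predicts that they are well connected.

\begin{problem}
Decide whether the output of a successful stable algorithm must be within Hamming distance $\iota N$ of an exponentially large set of solutions that is connected under single flips.
\end{problem}

\end{document}
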